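# Nearest Neighbour Bandits with Randomly Projected Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of the $k$-nearest neighbour UCB algorithm depends on the intrinsic dimension $d$ of the covariates and not on their ambient dimension. We ask how much of this guarantee survives when each covariate is replaced by $m$ random linear measurements. On a smooth manifold a bounded number of measurements preserves the geometry. The algorithm, however, only assumes that balls of radius $r$ have mass at least of order $r^d$, and we show that under this assumption no bounded number of measurements preserves the rate. For $m\ge 2d$ the minimax regret is, up to logarithmic factors, that of an uncompressed problem of dimension $dm/(m-d)$. It is attained by changing one term in the $k$-nearest neighbour UCB index, and the resulting algorithm needs neither the dimension, the margin exponent, the Lipschitz constant nor the horizon. Below $m=2d$ the effective dimension also depends on the margin exponent, and we determine it outside a range of large margin exponents. The lower bound holds for every linear map chosen independently of the data, even with full feedback. Its proof hides one branching random walk inside a forest of others.

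## 1 Introduction

In a bandit problem with covariates, a learner repeatedly observes a feature vector, chooses an arm, and sees the reward of that arm alone. In the non-parametric version, the mean rewards are only assumed to vary smoothly with the features. Yang and Zhu (2002) established consistency in this setting. Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) identified the minimax regret for Lipschitz rewards on $[0,1]^d$ under a margin condition with exponent $\alpha$. Over $n$ rounds it is of order
$$n^{1-\frac{1+\alpha}{2+d}}. \tag{1}$$

Reeve, Mellor and Brown (2018) proved that their $k$-nearest neighbour UCB algorithm ($k$-NN UCB) attains (1), up to logarithmic factors, when $d$ is an unknown *intrinsic* dimension. Their only geometric hypothesis is the one-sided bound $\mu(B(x,r))\ge C_dr^d$ on the covariate distribution. Related nearest neighbour policies have been studied by Guan and Jiang (2018) and Zhao et al. (2025).

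For covariates in $\mathbb R^D$, this regret bound does not involve $D$. Yet the algorithm still has to measure and store all $D$ coordinates of every covariate. It is natural to draw a linear map $\Phi:\mathbb R^D\to\mathbb R^m$ at the outset and keep only $\Phi X_t$. What is the best achievable regret, as a function of $m$?

Three lines of work bear on this question. Firstly, the lemma of Johnson and Lindenstrauss (1984) preserves all distances between the $n$ covariates, but requires $m$ of order $\log n$.

Secondly, $m$ can be independent of $n$ when the support has more structure. This is so for manifolds of controlled reach and volume (Baraniuk and Wakin, 2009), on which Reeve and Brown (2017) obtained minimax classification rates after projection. Kabán (2015) analysed projected nearest neighbours when the normalised chords of the support have small metric entropy. Neither hypothesis follows from a lower bound on the mass of balls. For bandits, random projections have been studied with linear rewards (Yu, 2019).

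Thirdly, there are embedding theorems for sets of box-counting dimension $d$. Hunt and Kaloshin (1999) showed that for $m>2d$ a typical projection has a Hölder inverse, with any exponent below $1-2d/m$. Barański, Gutman and Śpiewak (2023) showed that for $m>d$ there is an almost everywhere defined inverse which is pointwise Hölder with any exponent below $1-d/m$, and that this exponent is sharp. Their theorem is the closest precursor of ours, and the ratio $d/(1-d/m)$ will reappear below. It does not give a regret bound, since the Hölder constant varies from point to point. Nor does it give a lower bound, since a learner need not invert the projection.

We show that projection replaces $d$ in (1) by
$$d_m:=\frac{dm-\alpha\,(2d-m)_+}{m-d}. \tag{2}$$
The lower bound holds whenever $0\le\alpha<d<m$. For $d\ge1$ we match it, up to logarithmic factors, whenever $m\ge 2d(1+\alpha)/(1+d)$. This covers every $\alpha<d$ if $m\ge2d$, and every $m>d$ if $\alpha\le(d-1)/2$.

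Since $d_m>d$, every fixed number of measurements costs a power of $n$. The effective dimension can even exceed $m$. For example, when $d=2$ and $\alpha=0$, three measurements leave a problem as hard as a six-dimensional one. Thus the mass assumption and the manifold assumption, which give the same rate for uncompressed covariates, behave differently under projection.

## 2 Bandits with projected covariates

### 2.1 Notation

Let $[q]=\{1,\dots,q\}$, let $|\cdot|$ denote the Euclidean norm, and let $B(x,r)$ be the open ball. There are $A\ge2$ arms. The pairs $(X_t,Y_t)\in\mathbb R^D\times[0,1]^A$ are i.i.d. The law of $X_t$ is $\mu$ and its support is $\mathcal X$. We write
$$f^a(x)=\mathbb E[Y_t^a\mid X_t=x],\qquad \Delta^a(x)=\max_{a'}f^{a'}(x)-f^a(x).$$

A *projected policy* first draws a linear map $\Phi:\mathbb R^D\to\mathbb R^m$, independently of the data. In round $t$ it observes $Z_t=\Phi X_t$, chooses an arm $\pi_t$, and observes $Y_t^{\pi_t}$. It may use $\Phi$, its past observations and independent randomness. Its regret is $R_n=\sum_{t\le n}\Delta^{\pi_t}(X_t)$, so the benchmark sees the uncompressed covariate. Expectations include the draw of $\Phi$. We call $\Phi$ *Gaussian* if its entries are independent standard normal variables.

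### 2.2 Assumptions

Up to the choice of constants, the following are the assumptions of Reeve, Mellor and Brown (2018) for a bounded subset of Euclidean space. We also permit $\alpha=0$.

**Assumption 1 (Dimension).** The set $\mathcal X$ lies in the closed unit ball, and $\mu(B(x,r))\ge C_dr^d$ for all $x\in\mathcal X$ and $r\in(0,1]$.

**Assumption 2 (Lipschitz).** Each $f^a$ is $\lambda$-Lipschitz on $\mathcal X$.

**Assumption 3 (Margin).** For every $\delta>0$, the set $M_\delta=\{x\in\mathcal X:0<\Delta^a(x)\le\delta\text{ for some }a\}$ satisfies $\mu(M_\delta)\le C_\alpha\delta^\alpha$.

Assumption 3 places no restriction on the mass of the set where all arms tie. Let $\mathcal P_D$ be the class of distributions satisfying these three assumptions.

The constants $c,C>0$ depend only on $m,A,d,\alpha,C_d,\lambda,C_\alpha$, and never on $n$ or $D$. For $n\ge3$ we write $u\lesssim v$ if $u\le C(\log n)^Cv$.

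## 3 Algorithms and regret bounds

### 3.1 Projected $k$-nearest neighbour UCB

For $k<t$, let $\Gamma_{t,k}\subseteq[t-1]$ index the $k$ nearest neighbours of $Z_t$ among $Z_1,\dots,Z_{t-1}$, with ties broken by index. Let $r_{t,k}$ be the distance from $Z_t$ to the furthest of them. Let $N^a_{t,k}$ be the number of rounds in $\Gamma_{t,k}$ in which arm $a$ was pulled, and let $\hat f^a_{t,k}$ be the average reward in those rounds. Suppose $m\ge3$ and define
$$U^a_{t,k}=\sqrt{\frac{2\log t}{N^a_{t,k}}}+\beta_t(r_{t,k}),\qquad \beta_t(r)=(t\,r^m)^{1/(m-2)},$$
with $U^a_{t,k}=\infty$ if $N^a_{t,k}=0$.

> **Algorithm 1: Projected $k$-NN UCB**
>
> 1. Draw a Gaussian $\Phi$. Pull each arm once.
> 2. For $t=A+1,A+2,\dots$:
>    - observe $Z_t$;
>    - for each arm $a$, choose $k_t(a)\in\arg\min_{k<t}U^a_{t,k}$;
>    - pull an arm maximising $\hat f^a_{t,k_t(a)}+U^a_{t,k_t(a)}$.

This is $k$-NN UCB with its linear bias term $\varphi(t)\,r$ replaced by $\beta_t(r)$. To motivate the new term, note that a point at distance $\delta$ from $X_t$ is projected to within $r$ of $Z_t$ with probability about $(r/\delta)^m$. Estimating a mean to accuracy $\delta$ takes about $\delta^{-2}$ samples. The value $\delta=\beta_t(r)$ solves $t(r/\delta)^m=\delta^{-2}$.

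**Theorem 1.** *Let $m\ge3$ and $m>d$. For every $D$ and every distribution in $\mathcal P_D$, Algorithm 1 satisfies*
$$\mathbb E[R_n]\lesssim n^{d/m}+n^{1-\frac{1+\alpha}{2+dm/(m-d)}}.$$

The proof is in Section 4.

### 3.2 Fewer than $2d$ measurements

When $m<2d$ the margin condition can be exploited further. Informally, false neighbours at which the arms tie add noise but favour no arm. A projected ball of radius $r$ holds mass of order $r^d$ from true neighbours and of order $r^m$ from false ones. Once the false neighbours dominate, the squared signal-to-noise ratio scales as $r^{2d-m}$. Enlarging the ball therefore helps precisely when $m<2d$.

**Theorem 2.** *Let $0\le\alpha\le d<m\le2d$. There is a projected policy with Gaussian $\Phi$, depending on $n$, $d$ and $\alpha$, such that for every $D$ and every distribution in $\mathcal P_D$,*
$$\mathbb E[R_n]\lesssim n^{d/m}+n^{1-\frac{1+\alpha}{2+d_m}}.$$

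The policy applies exponential weights to a class of rules built from dyadic cubes. It is described and analysed in Appendix A.

### 3.3 The minimax regret

**Theorem 3.** *Let $0\le\alpha<d<m$, $\lambda,C_\alpha>0$ and $0<C_d\le8^{-d}/2$. There is a constant $C$ such that, for all $n\ge C$, all $D\ge C\log n$ and every projected policy,*
$$\sup_{\mathcal P_D}\mathbb E[R_n]\ge(\log n)^{-C}\,n^{1-\frac{1+\alpha}{2+d_m}}.$$
*This remains true if the whole vector $Y_t$ is revealed after each round.*

The proof is in Appendix B. Together the three theorems give our main conclusion.

**Corollary 4.** *In the setting of Theorem 3, suppose that $d\ge1$ and $m\ge2d(1+\alpha)/(1+d)$. Then the minimax regret of projected policies over $\mathcal P_D$ is*
$$n^{1-\frac{1+\alpha}{2+d_m}}$$
*up to logarithmic factors. If $m\ge\max\{2d,3\}$, it is attained by Algorithm 1.*

**Proof.** If $m\ge\max\{2d,3\}$, use Theorem 1. Otherwise $m\le 2d$, since $d\ge1$, and we use Theorem 2. The term $n^{d/m}$ is the smaller one when $m(1+\alpha)\le(m-d)(2+d_m)$. For $m\ge2d$ this reads $2d\le m(1+d-\alpha)$, which holds because $\alpha<d$. For $m\le2d$ it reads $2d(1+\alpha)\le m(1+d)$. ∎

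## 4 Regret analysis

After projection, the index need not be an upper confidence bound. We measure its failure in round $t$ by a random variable $W_t$. We then show that the rounds with large $W_t$ obey the same bound as the rounds spent exploring. The first two lemmas will also be used in Appendix A.

For $S\subseteq\mathcal X$, let $\mathcal N(S,r)$ be the largest size of a subset of $S$ whose points are at mutual distance at least $r$. Put
$$S_{a,\delta}=\{x\in\mathcal X:\delta/2<\Delta^a(x)\le\delta\},\qquad \mathcal D(\epsilon)=\{2^{-j}:j\ge0\}\cap[\epsilon,1].$$

**Lemma 1.** *For $r\le1$ we have $\mathcal N(\mathcal X,r)\le Cr^{-d}$. For $r>0$ and $\delta\le1$ we have $\mathcal N(S_{a,\delta},r)\le C\delta^\alpha\min\{r,\delta\}^{-d}$.*

**Proof.** Balls of radius $r/2$ about $r$-separated points are disjoint, so the first claim follows from Assumption 1. For the second, use balls of radius $\min\{r/2,\delta,\delta/(4\lambda)\}$. Since $\Delta^a$ is $2\lambda$-Lipschitz, their intersections with $\mathcal X$ lie in $M_{2\delta}$. Now apply Assumptions 1 and 3. ∎

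Let $\Phi$ be Gaussian, let $\kappa=\sqrt m+\sqrt{10\log n}$, and set $X_0=0$ and $Z_0=0$. Define the event
$$\mathcal K=\{|Z_s-Z_t|\le\kappa|X_s-X_t|\text{ for all }0\le s<t\le n\}.$$
Gaussian concentration and a union bound give $\mathbb P(\mathcal K^c)\le n^{-3}$. Write $\mathbf X=(X_1,\dots,X_n)$. The next lemma is a finite-sample form of the covering argument behind the embedding theorems cited in Section 1.

**Lemma 2.** *Let $S\subseteq\mathcal X$, $t\in[n]$ and $u,r>0$. Let $E$ be the event that some $s\in[n]$ has $X_s\in S$, $|X_s-X_t|\ge u$ and $|Z_s-Z_t|\le r$. Then*
$$\mathbb P(\mathcal K\cap E\mid\mathbf X)\le\mathcal N(S,r)\,(2\kappa r/u)^m.$$

**Proof.** Given $\mathbf X$, choose a maximal $r$-separated subset of $\{X_s\in S:|X_s-X_t|\ge u\}$. On $\mathcal K\cap E$, one of its members $x$ satisfies $|\Phi(x-X_t)|\le(1+\kappa)r\le 2\kappa r$. The vector $\Phi(x-X_t)/|x-X_t|$ is standard Gaussian in $\mathbb R^m$, so its norm is at most $v$ with probability at most $v^m$. A union bound finishes the proof. ∎

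We now define
$$W_t=\max_{s\in[t-1]}\max_{a\in[A]}\Big(|f^a(X_s)-f^a(X_t)|-\beta_t(|Z_s-Z_t|)\Big)_+.$$
For $t>A$, let $\mathcal G_t$ be the event that $|\hat f^a_{t,k}-f^a(X_t)|\le U^a_{t,k}+W_t$ for all $a,k$ with $N^a_{t,k}\ge1$.

**Lemma 3.** $\mathbb P(\mathcal G_t^c)\le2At^{-2}$.

**Proof.** Condition on $\Phi$ and $\mathbf X$, which fixes $\Gamma_{t,k}$. Put
$$\Sigma=\sum_{s\in\Gamma_{t,k}}\mathbb 1\{\pi_s=a\}\,(Y_s^a-f^a(X_s)).$$
Hoeffding's lemma, applied in chronological order, gives $\mathbb E\exp(v\Sigma-v^2N^a_{t,k}/8)\le1$ for all real $v$. Hence, for each $j\ge1$,
$$\mathbb P\big(N^a_{t,k}=j,\ |\Sigma|>\sqrt{2j\log t}\big)\le2t^{-4}.$$
Take a union bound over $a$, $k$ and $j$. Finally, every $s\in\Gamma_{t,k}$ satisfies $|f^a(X_s)-f^a(X_t)|\le\beta_t(r_{t,k})+W_t$. ∎

Let $h_t(\delta)=(\delta^{m-2}/t)^{1/m}$ be the inverse of $\beta_t$.

**Lemma 4.** *For $A<t\le n$ and $\delta\in(0,1]$,*
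$$\mathbb P(\mathcal K\cap\{W_t>\delta\}\mid\mathbf X)\lesssim\frac{h_n(\delta)^{-d}}{t\delta^2}.$$

**Proof.** If $W_t>\delta$, then for some $s$ and $a$ the number $v=|f^a(X_s)-f^a(X_t)|$ exceeds both $\delta$ and $\beta_t(|Z_s-Z_t|)$. Choose $\delta'\in\mathcal D(\delta)$ with $\delta'/2<v\le\delta'$. Then $|X_s-X_t|\ge\delta'/(2\lambda)$ and $|Z_s-Z_t|\le h_t(\delta')\le1$. By Lemmas 1 and 2, the probability in question is
$$\lesssim\sum_{\delta'\in\mathcal D(\delta)}h_t(\delta')^{-d}\Big(\frac{h_t(\delta')}{\delta'}\Big)^m=\sum_{\delta'\in\mathcal D(\delta)}\frac{h_t(\delta')^{-d}}{t\,\delta'^2}.$$
The summands decay geometrically as $\delta'$ grows, and $h_t\ge h_n$. ∎

The next lemma adapts the counting argument of Reeve, Mellor and Brown (2018, Lemma 3).

**Lemma 5.** *Let $n^{-1/2}\le\delta\le1$. On $\mathcal K$, the number of rounds $A<t\le n$ with $X_t\in S_{a,\delta}$, $\pi_t=a$ and $U^a_{t,k_t(a)}>\delta/8$ is $\lesssim\delta^{\alpha-2}h_n(\delta)^{-d}$.*

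**Proof.** Let $h=h_n(\delta/16)$, so that $h\le\delta$. By Lemma 1, $S_{a,\delta}$ is covered by $\lesssim\delta^\alpha h^{-d}$ sets of diameter at most $h/\kappa$.

Suppose that one of these sets contains the covariates of $T\ge2$ of the rounds being counted, and let $t$ be the last such round. Let $k$ be the number of $s\in[t-1]$ with $|Z_s-Z_t|\le h$. On $\mathcal K$ we have $N^a_{t,k}\ge T-1$. Also $\beta_t(r_{t,k})\le\beta_n(h)=\delta/16$. Since $k_t(a)$ minimises the uncertainty,
$$\frac\delta8<U^a_{t,k}\le\sqrt{\frac{2\log n}{T-1}}+\frac{\delta}{16}.$$
Hence $T\le1+512\,\delta^{-2}\log n$. ∎

**Proof of Theorem 1.** Let $\epsilon=n^{-1/(2+dm/(m-d))}$. Then $\epsilon\ge n^{-1/2}$ and $h_n(\epsilon)^{-d}=n\epsilon^2$.

The first $A$ rounds, the event $\mathcal K^c$ and the events $\mathcal G_t^c$ together contribute at most $C$ to the expected regret. Rounds with $\Delta^{\pi_t}(X_t)\le\epsilon$ contribute at most $C_\alpha n\epsilon^{1+\alpha}$.

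In each remaining round we have $\pi_t=a$ and $X_t\in S_{a,\delta}$ for some $a$ and some $\delta\in\mathcal D(\epsilon)$. Comparing the index of $a$ with that of an optimal arm on $\mathcal G_t$ gives
$$\delta/2<\Delta^a(X_t)\le2U^a_{t,k_t(a)}+2W_t.$$
So either $U^a_{t,k_t(a)}>\delta/8$ or $W_t>\delta/8$. Lemma 5 counts the rounds of the first kind. Since Lemma 4 is conditional on $\mathbf X$, the expected number of rounds of the second kind is
$$\lesssim\mu(S_{a,\delta})\sum_{t\le n}\frac{h_n(\delta)^{-d}}{t\delta^2}\lesssim\delta^{\alpha-2}h_n(\delta)^{-d}.$$
Each of these rounds costs at most $\delta$. Therefore
$$\mathbb E[R_n]\lesssim1+n\epsilon^{1+\alpha}+\sum_{\delta\in\mathcal D(\epsilon)}\delta^{\alpha-1}h_n(\delta)^{-d}.$$
The summand is a multiple of a power of $\delta$. It is thus bounded by the larger of its values at $\delta=1$ and $\delta=\epsilon$, which are $n^{d/m}$ and $n\epsilon^{1+\alpha}$. ∎

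## 5 Discussion

A lower bound on the mass of balls removes the ambient dimension from the regret, but it does not allow the covariates to be compressed for free. For $m\ge2d$ the price is described by the identity
$$\frac1{d_m}=\frac1d-\frac1m,$$
and a nearest neighbour index policy achieves this without tuning.

The same exponents govern binary classification from projected features. Indeed, the proof of Theorem 3 bounds the loss in each single round under full feedback, and online-to-batch conversion transfers the upper bounds.

Some questions remain open. When $d<m<2d(1+\alpha)/(1+d)$, the term $n^{d/m}$ dominates in Theorem 2 and our bounds do not match. The policy of Theorem 2 uses $d$ and $\alpha$, and we have not given an efficient implementation of it. Finally, our upper bounds hold for all $D$, whereas the lower bound takes $D\ge C\log n$. We have not determined the rate for a fixed ambient dimension.

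## Appendix A. Proof of Theorem 2

**Parameters.** Since $m\le2d$ and $\alpha\le d$,
$$d_m=\alpha+\frac{d(m-\alpha)}{m-d}\ge\alpha+d.$$
Put
$$\tau=\max\Big\{n^{d/m-1},\ n^{-\frac{1+\alpha}{2+d_m}}\Big\},\qquad\epsilon=\tau^{1/(1+\alpha)},\qquad\mathcal D=\mathcal D(\epsilon).$$
We must show that $\mathbb E[R_n]\lesssim n\tau$. For $\delta\in[\epsilon,1]$ let
$$r_\delta=(n\tau\delta)^{-1/d},\qquad e_\delta=\delta^{1+2\alpha-m}\,r_\delta^{m-d}.$$
We claim that
$$n^{-1/d}\le r_\delta\le\delta,\qquad 1\le\epsilon^{\alpha-d}\le n\tau^2,\qquad e_\delta\le\tau. \tag{3}$$
The first two statements follow from $\tau\le1$ and $n\epsilon^{2+\alpha+d}\ge n\epsilon^{2+d_m}\ge1$. Since $e_\delta$ is a multiple of a power of $\delta$, it suffices to check the third at the endpoints. There we have
$$e_1=(n\tau)^{-(m-d)/d}\le n^{d/m-1}\le\tau,\qquad e_\epsilon=\tau\,(n\epsilon^{2+d_m})^{-(m-d)/d}\le\tau.$$

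**The policy.** A *cube* will mean a half-open dyadic subcube of $Q_0=[-2\kappa,2\kappa)^m$ with side at least $n^{-1/d}/2$. A *list* $\mathcal L$ is a set of triples $(a,\delta,Q)$, where $a\in[A]$, $\delta\in\mathcal D$ and $Q$ is a cube. There are $J\le Cn^C$ possible triples.

Say that $z$ is *$(a,\delta)$-covered* if $z\in Q$ for some $(a,\delta,Q)\in\mathcal L$. Define
$$\hat\Delta^a(z)=\max\{\delta\in\mathcal D:z\text{ is not }(a,\delta)\text{-covered}\},$$
with $\max\emptyset=0$. The rule $g_{\mathcal L}$ chooses the first arm minimising $\hat\Delta^a(z)$.

Let $p$ be the distribution on lists which includes each triple independently with probability $1/J$. Then $\log(1/p(\mathcal L))\le|\mathcal L|\log J+2$. Our policy is EXP4 (Auer et al., 2002) with experts $g_{\mathcal L}$, prior $p$, learning rate $\tau$, and importance-weighted estimates of the losses $1-Y_t^a$. Its standard guarantee is that, for every fixed sequence $(Z_t,Y_t)_{t\le n}$ and every list $\mathcal L$,
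$$\sum_{t\le n}Y_t^{g_{\mathcal L}(Z_t)}-\mathbb E\sum_{t\le n}Y_t^{\pi_t}\le\frac{\log(1/p(\mathcal L))}{\tau}+\frac{\tau An}{2}.$$
It therefore suffices to construct a list, depending only on $\Phi$ and $\mathbf X$, such that
$$\mathbb E\sum_{t\le n}\Delta^{g_{\mathcal L}(Z_t)}(X_t)\lesssim n\tau,\qquad\mathbb E|\mathcal L|\lesssim n\tau^2. \tag{4}$$

**The list.** On $\mathcal K^c$ take the empty list, which contributes at most $n^{-2}$ to the first expectation. From now on we work on $\mathcal K$, so every $Z_t$ lies in $Q_0$. For $a\in[A]$ and $\delta\in\mathcal D$, put
$$S'_\delta=\bigcup_{a'\in[A]}\ \bigcup_{\delta'\in\mathcal D,\ \delta'\le\delta}S_{a',\delta'}\subseteq M_\delta,$$
$$F_{a,\delta}=\{t\in[n]:X_t\in S_{a,\delta}\},\qquad F'_{a,\delta}=\{t\in[n]:X_t\in S'_\delta,\ \Delta^a(X_t)=0\}.$$
Covariates indexed by $F_{a,\delta}$ are at distance at least $\delta/(4\lambda)$ from those indexed by $F'_{a,\delta}$.

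Call a cube *mixed* for $(a,\delta)$ if it contains a point $Z_s$ with $s\in F_{a,\delta}$ and a point $Z_t$ with $t\in F'_{a,\delta}$. Put $(a,\delta,Q)$ in $\mathcal L$ if both of the following hold:

- $Q$ contains no $Z_s$ with $s\in F_{a,\delta}$;
- $Q=Q_0$, or the parent of $Q$ is mixed and has side at least $r_\delta$.

**The loss.** Rounds in which the arm chosen by $g_{\mathcal L}$ has gap at most $\epsilon$ contribute at most $C_\alpha n\tau$ in expectation.

In any other round, $a'=g_{\mathcal L}(Z_t)$ satisfies $X_t\in S_{a',\delta'}$ for some $\delta'\in\mathcal D$. By construction $Z_t$ is not $(a',\delta')$-covered. If $a$ is optimal at $X_t$, it follows that
$$\delta:=\hat\Delta^a(Z_t)\ge\hat\Delta^{a'}(Z_t)\ge\delta'.$$
Thus $t\in F'_{a,\delta}$, the point $Z_t$ is not $(a,\delta)$-covered, and the loss is at most $\delta$.

Follow the cubes containing $Z_t$ from $Q_0$ down to the first one of side less than $r_\delta$. All of them are mixed, since otherwise the first unmixed one would be listed. Hence $|Z_s-Z_t|\le\sqrt m\,r_\delta$ for some $s\in F_{a,\delta}$. By Lemmas 1 and 2 and by (3), the expected loss attributed to $(a,\delta)$ is
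$$\lesssim\delta\cdot n\mu(M_\delta)\cdot\delta^\alpha r_\delta^{-d}(r_\delta/\delta)^m\lesssim ne_\delta\le n\tau.$$
Summing over $a$ and $\delta$ proves the first part of (4).

**The size.** Fix $(a,\delta)$ and a side length $r\ge r_\delta$. Using $\mathbf X$ alone, choose a maximal $r$-separated subset of $\{X_t:t\in F'_{a,\delta}\}$, and call its elements centres. By Lemma 1 and $\alpha\le d$, there are $\lesssim\delta^\alpha r^{-d}+\epsilon^{\alpha-d}$ centres.

Every mixed cube of side $r$ lies within $\kappa r$ of a projected centre, which in turn lies within $2\kappa r$ of some $Z_s$ with $s\in F_{a,\delta}$. Each centre accounts for $\lesssim1$ cubes. If $r\le\delta$, Lemmas 1 and 2 show that a given centre has such a neighbour with conditional probability $\lesssim\min\{1,\delta^{\alpha-m}r^{m-d}\}$. If $r>\delta$, the number of centres is already $\lesssim\epsilon^{\alpha-d}$.

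In both cases, using $m\le2d$ and (3), the expected number of mixed cubes of side $r$ is
$$\lesssim\delta^{2\alpha-m}r_\delta^{m-2d}+\epsilon^{\alpha-d}=n\tau e_\delta+\epsilon^{\alpha-d}\le2n\tau^2.$$
Each mixed cube has $2^m$ children, and there are $\lesssim1$ choices of $(a,\delta,r)$. This proves the second part of (4). ∎

## Appendix B. Proof of Theorem 3

We place the covariates at the leaves of a random forest. Each tree has a type $\sigma\in\{-1,0,1\}$, according to whether arm 1 is worse than, equal to or better than the other arms on its leaves. The trees are well separated in $\mathbb R^D$, but their projections overlap.

There are two obstacles to learning the type of a leaf. At an intermediate height $H$, nodes of types $1$ and $-1$ are intermingled, so the position of the leaf's ancestor does not reveal its type. Below height $H$, the relatives of the leaf cannot be detected among the leaves of type $0$.

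We use two standard identities for a Poisson process $\Pi$ with finite intensity measure $\nu$ (Last and Penrose, 2017, Chapters 3 and 4). For non-negative measurable $F$,
$$\mathbb E\prod_{x\in\Pi}F(x)=\exp\int(F-1)\,d\nu, \tag{5}$$
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb E\,F(x,\Pi\cup\{x\})\,\nu(dx). \tag{6}$$
The second is the Mecke formula. Throughout this appendix $n$ is sufficiently large.

### B.1 A random instance

Put
$$q=m/d>1,\qquad b=(\log n)^4,\qquad\theta=b^{1/d},\qquad C_0=2+\frac7{q-1},$$
so that $\theta^m=b^q$. Define $\rho$ by $n\rho^{2+d_m}=b^{-C_0-1}$, and define $p$ by $\rho=b^{-p}$. Let
$$H=\Big\lfloor\frac{p\alpha}{\max\{q-1,1\}}\Big\rfloor,\qquad L=H+\Big\lfloor\frac{p(d-\alpha)-7}{q-1}\Big\rfloor,\qquad w=\rho^db^{-L}.$$
Definition (2) can be rewritten as
$$d_m=d+\frac{d-\alpha}{q-1}+\frac{\alpha}{\max\{q-1,1\}}.$$
Hence $\rho^{d_m}\le w\le b^{C_0}\rho^{d_m}$. Since $p$ is of order $\log n/\log\log n$, we obtain
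$$H<L\le\log n,\qquad \frac1n\le w\le\frac1{nb\rho^2}. \tag{7}$$

Let $c_1=\min\{\lambda,1\}/16$ and $c_2=\min\{1/16,\,C_\alpha c_1^\alpha/6\}$, and set
$$\gamma=c_1\rho,\qquad K_0=\rho^{-d}/16,\qquad K_1=K_{-1}=c_2\rho^{\alpha-d}.$$
Because $\alpha<d$, both $K_1$ and $\theta^{L-H}$ exceed a positive power of $n$. The definitions of $H$ and $L$, together with $\max\{q-1,1\}=(q-1)+(2-q)_+$, give
$$K_1b^{-(q-1)(L-H)}\ge c_2b^7,\qquad K_0b^{-(q-1)L}\ge b^{7+(2-q)_+H}/16. \tag{8}$$

The forest is generated as follows, with all choices independent.

- There are $\mathrm{Poisson}(K_\sigma)$ roots of type $\sigma$, each of height $L$.
- A node of height $i\ge1$ has $\mathrm{Poisson}(b)$ children, of height $i-1$ and of the same type. Leaves have height $0$.
- A node of height $i$ is displaced from its parent by $s_i\xi$, where $s_i=\rho\theta^{i-L}$ and $\xi\sim N(0,I_D/D)$. Roots are displaced from the origin.

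Note that $s_i^d=wb^i$. The expected number of nodes is at most $1/w\le n$. The number of leaves has variance at most twice its squared mean, so its second moment is at most $3n^2$.

Let $\mathcal V$ be the event that all of the following hold:

- there are at most $2K_\sigma$ roots of each type $\sigma$;
- every non-leaf has between $b(1-\frac1{4L})$ and $b(1+\frac1{4L})$ children;
- every vector $\xi$ has norm in $[1/2,2]$, and those of distinct roots are at least $1/2$ apart.

Poisson and Gaussian tail bounds give $\mathbb P(\mathcal V^c)\le n^{-10}$ for $D\ge C\log n$.

On $\mathcal V$, let $\mu$ give mass $w$ to each leaf and the remaining mass to the origin, which we regard as having type $0$. At a point of type $\sigma$, arm 1 pays a $\mathrm{Bernoulli}(1/2+\sigma\gamma)$ reward. All other arms always pay $1/2$.

**Lemma 6.** *On $\mathcal V$, this distribution belongs to $\mathcal P_D$.*

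**Proof.** A node of height $i$ has between $3b^i/4$ and $4b^i/3$ leaves below it. So the leaves have total mass at most $1/2$, and those of non-zero type have mass at most $6c_2\rho^\alpha\le C_\alpha\gamma^\alpha$. Every positive gap equals $\gamma$, which gives Assumption 3.

A leaf lies within $4s_{i-1}$ of its ancestor of height $i\ge1$. In particular it lies within $\rho/8$ of its root. Points of the support with different types are therefore at least $\rho/4$ apart. Their mean rewards differ by at most $2\gamma\le\lambda\rho/8$, which gives Assumption 2.

The support lies in $B(0,3\rho)$, and the origin has mass at least $1/2$. Let $x$ be a leaf.

- If $r\le8s_0$, then $\mu(B(x,r))\ge w\ge(r/8)^d$.
- If $8s_{i-1}<r\le8s_i$ with $i\in[L]$, the ball contains every leaf below the height-$i$ ancestor of $x$. Its mass is at least $s_i^d/2\ge(r/8)^d/2$.
- If $r>8\rho$, the ball contains the origin.

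This gives Assumption 1. ∎

### B.2 Reduction to a point process

The forest is independent of $\Phi$, so we may condition on $\Phi$ and prove a bound that is uniform in it. A map of lower rank factors through one of rank $m$, so we may assume that $\Phi$ has rank $m$. Composing with an invertible linear map, we may also assume that $\Phi(s_0\xi)\sim N(0,I_m)$.

From now on all positions are projected positions. Thus a node of height $i$ is displaced from its parent by $N(0,\theta^{2i}I_m)$. We write $g_v$ for the density of $N(0,vI_m)$.

Let $n_0=\lceil8/(b\rho^2)\rceil$. Give each leaf of type $\sigma$ an independent *mark* in $\{0,1\}^{n_0}$, with law $P_\sigma=\mathrm{Bernoulli}(1/2+\sigma\gamma)^{\otimes n_0}$. For $\sigma=\pm1$,
$$\int\Big(\frac{dP_\sigma}{dP_0}\Big)^2dP_0=(1+4\gamma^2)^{n_0}=1+o(1). \tag{9}$$
Let $\Pi$ be the set of (position, mark) pairs of all the leaves. It records neither types nor ancestry.

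Fix $t\le n$. On $\mathcal V$, the first $t-1$ rounds can be simulated from $\Pi$ alone, with full feedback. In each round, draw each point of $\Pi$ with probability $w$, and the origin otherwise. On the $j$th visit to a leaf, use the $j$th entry of its mark as the reward of arm 1. At the origin use a fair coin.

The simulation is exact unless some leaf is visited more than $n_0$ times. By (7) we have $nw\le n_0/8$, so this has probability at most $n2^{-n_0}$. In that case, or if $w|\Pi|>1$, complete the simulation in any fixed way.

Let $\psi_{-1}(z,\Pi)$ be the probability that the simulated policy pulls arm 1 when shown $z$ in round $t$. Let $\psi_1=1-\psi_{-1}$. Writing $z_v$ for the position of a node $v$, put
$$\mathrm{Err}=\sum_{\sigma=\pm1}\ \sum_{\text{leaves }v\text{ of type }\sigma}\psi_\sigma(z_v,\Pi).$$
By Cauchy–Schwarz, $\mathbb E[\mathrm{Err}\cdot\mathbb 1_{\mathcal V^c}]\le2n^{-4}$. Averaging over the forest, we therefore have
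$$\mathbb E\big[\mathbb 1_{\mathcal V}\,\Delta^{\pi_t}(X_t)\big]\ge\gamma w\,\mathbb E[\mathrm{Err}]-2n^{-4}-n2^{-n_0}. \tag{10}$$
We shall prove that $\mathbb E[\mathrm{Err}]\ge cK_1b^L$.

### B.3 Exponential moments

The following is a branching analogue of the lemma of Khasminskii (1959): uniformly small first moments control exponential moments. Put $\eta=1/(4\log n)$.

**Lemma 7.** *Let $j\le I\le L$ and let $V:\mathbb R^m\to[0,\infty)$ be measurable. For a tree grown from a node of height $i\ge j$ at position $y$, let $\Sigma$ be the sum of $V$ over the positions of its nodes of height $j$. Put $\bar u_i(y)=\mathbb E\Sigma$. If $\bar u_i\le\eta$ everywhere for all $j\le i\le I$, then for these $i$,*
$$\mathbb Ee^{\Sigma}\le e^{2\mathbb E\Sigma},\qquad\mathbb Ee^{-\Sigma}\le e^{-\mathbb E\Sigma/2}.$$
*If $I=L$, the second inequality also holds for the sum over all trees of a given type.*

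**Proof.** Let $u_i^\pm(y)=\pm\log\mathbb Ee^{\pm\Sigma}$. Then $u_j^\pm=\bar u_j=V$, and by (5),
$$u_{i+1}^\pm=\pm b\,g_{\theta^{2i}}*(e^{\pm u_i^\pm}-1),\qquad\bar u_{i+1}=b\,g_{\theta^{2i}}*\bar u_i.$$
For $0\le u\le2\eta$ we have $e^u-1\le(1+2\eta)u$ and $(1-\eta)u\le1-e^{-u}\le u$. Since $L\le\log n$, induction gives
$$u_i^+\le(1+2\eta)^{i-j}\bar u_i\le2\bar u_i,\qquad(1-\eta)^{i-j}\bar u_i\le u_i^-\le\bar u_i.$$
For all trees of type $\sigma$, take one further step with $K_\sigma$ in place of $b$. Finally, $(1-\eta)^{L+1}\ge1/2$. ∎

For $V(y)=\exp(-|y-z|^2/(2s^2))$, Gaussian convolution gives
$$\bar u_i\le b^{i-j}\min\{1,(s/\theta^{i-1})^m\}\qquad(i>j). \tag{11}$$

Let $j<L$. Given the nodes of greater height, the nodes of type $\sigma$ and height $j$ form a Poisson process with intensity
$$\Lambda_{\sigma,j}(z)=b\sum_{v\text{ of type }\sigma\text{ and height }j+1}g_{\theta^{2j}}(z-z_v).$$

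**Lemma 8.** *There is a constant $c_3>0$ such that, for $(\sigma,j)\in\{(1,H),(-1,H),(0,0)\}$ and $|z|\le2\theta^L$,*
$$\mathbb P\big(\Lambda_{\sigma,j}(z)<c_3K_\sigma b^{L-j}\theta^{-mL}\big)\le n^{-10}.$$

**Proof.** We have $\mathbb E\Lambda_{\sigma,j}(z)=K_\sigma b^{L-j}g_v(z)$ for some $v\in[\theta^{2L},2\theta^{2L}]$. For suitable $c_3$, this is at least $4c_3K_\sigma b^{L-j}\theta^{-mL}$.

Let $\Sigma$ be the sum of $\eta\exp(-|z_v-z|^2/(2\theta^{2j}))$ over the nodes $v$ of type $\sigma$ and height $j+1$. Then
$$\Sigma=\eta\,(2\pi)^{m/2}\theta^{mj}b^{-1}\Lambda_{\sigma,j}(z).$$
By (8), $\mathbb E\Sigma\ge c\eta K_\sigma b^{-(q-1)(L-j)-1}\ge b$. By (11), the hypothesis of Lemma 7 holds, because $\bar u_i\le\eta\,b^{-(q-1)(i-j-1)}\le\eta$ for $i\ge j+1$. Markov's inequality now gives
$$\mathbb P(\Sigma\le\mathbb E\Sigma/4)\le e^{-\mathbb E\Sigma/4}\le e^{-b/4}\le n^{-10}.\qquad∎$$

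We write $\ell_1$ for the threshold in Lemma 8 when $(\sigma,j)=(\pm1,H)$, and $\ell_0$ for the threshold when $(\sigma,j)=(0,0)$. By (8),
$$\ell_1=c_3K_1b^{L-H}\theta^{-mL},\qquad\ell_0\ge b^{6+(2-q)_+H}. \tag{12}$$

### B.4 Hiding a subtree

Let $\mathcal F$ be generated by the nodes of type $0$ and height at least $1$, together with the nodes of type $\pm1$ and height at least $H+1$. Given $\mathcal F$, the marked leaves of type $0$ form a Poisson process $\Pi_0$ with intensity $\Lambda_{0,0}\otimes P_0$. Independently of $\Pi_0$, the nodes of type $\sigma=\pm1$ and height $H$ form Poisson processes with intensities $\Lambda_{\sigma,H}$, and each of these nodes carries an independent subtree.

Apply (6) at height $H$, and then once more at each lower height. This gives
$$\mathbb E[\mathrm{Err}\mid\mathcal F]=b^H\sum_{\sigma=\pm1}\int\Lambda_{\sigma,H}(z)\,\mathbb E\big[\psi_\sigma\big(y_0,\ \Pi\cup\Xi\cup\{(y_0,\omega)\}\big)\,\big|\,\mathcal F\big]\,dz. \tag{13}$$
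Here the following objects are generated independently of the marked forest:

- a path $\mathbf y=(y_H,\dots,y_0)$, with $y_H=z$ and independent steps $y_i-y_{i+1}\sim N(0,\theta^{2i}I_m)$;
- for each $i\in[H]$, an independent tree of type $\sigma$ grown from height $i$ at $y_i$, with $\Xi$ the set of marked leaves of all these trees;
- a mark $\omega\sim P_\sigma$.

Let $Q_{\sigma,z}$ be the conditional law given $\mathcal F$ of the argument of $\psi_\sigma$ in (13). Let $Q_{*,z}$ be the corresponding law when $\Xi$ is omitted and $\omega\sim P_0$. The latter does not depend on $\sigma$.

**Lemma 9.** *Uniformly over $|z|\le\theta^L$ and $\sigma=\pm1$, we have $\mathbb E\,\mathrm{TV}(Q_{\sigma,z},Q_{*,z})=o(1)$.*

**Proof.** By (9), changing the law of $\omega$ costs $o(1)$. This settles the case $H=0$. For $H\ge1$, it remains to compare $\Pi_0\cup\Xi$ with $\Pi_0$ given $\mathcal F$ and $\mathbf y$, because the rest of $\Pi$ is conditionally independent of both. We use a truncated second moment argument, in the manner of Ingster and Suslina (2003).

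Let $S$ be the set of positions of the height-one nodes in the $H$ added trees, including $y_1$. Given $S$, the process $\Xi$ is Poisson with intensity $\nu_S\otimes P_\sigma$, where
$$\nu_S(x)=b\sum_{u\in S}g_1(x-u).$$
Both $S$ and $\Xi$ have expected size at most $2b^H\le n$.

*Step 1: the added leaves lie where the background is dense.* Let $O=\{x:\Lambda_{0,0}(x)\ge\ell_0\}$. Averaged over $\mathbf y$ and the added trees, the positions in $\Xi$ have mean measure at most $n\,g_v(x-z)\,dx$, where $v=\sum_{i<H}\theta^{2i}\le\theta^{2H}$.

Since $\theta^{L-H}$ exceeds a power of $n$, this Gaussian density gives mass at most $n^{-10}$ to $\{|x|>2\theta^L\}$. Moreover $\Xi$ is independent of $\mathcal F$. By Lemma 8, the probability that some point of $\Xi$ lies outside $O$ is at most $2n^{-9}$.

*Step 2: the added nodes do not cluster.* Call $S$ *spread* if, for every $i\in[H]$,
$$\sup_x\sum_{u\in S}\exp\Big(-\frac{|x-u|^2}{4\theta^{2(i-1)}}\Big)\le b^{i+1}. \tag{14}$$
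Fix $\mathbf y$ and $i$, and put $s=\theta^{i-1}$. For $x'$ in the lattice $(s/\sqrt m)\mathbb Z^m$, let
$$\Sigma_{x'}=b^{-i}\sum_{u\in S}\exp\big(-|x'-u|^2/(8s^2)\big).$$
Every $x$ is within $s$ of some lattice point $x'$, and then $|x'-u|^2\le2|x-u|^2+2s^2$. So if (14) fails, some $\Sigma_{x'}$ exceeds $b/2$.

By (11), a tree of height $k$, started anywhere, contributes in expectation at most
$$b^{k-1-i}\min\{1,(2\theta^{i-k})^m\}\le2^m/b\le\eta$$
to $\Sigma_{x'}$. For $k=1$ this bound is immediate. Hence $\mathbb E\Sigma_{x'}\le2^mH/b\le1/2$. Applying Lemma 7 to each of the $H$ trees gives
$$\mathbb E[e^{\Sigma_{x'}}-1]\le e^{2\mathbb E\Sigma_{x'}}-1\le4\,\mathbb E\Sigma_{x'}.$$
Also $\sum_{x'}\Sigma_{x'}\le C|S|$. By Markov's inequality and a union bound over $x'$ and $i$,
$$\mathbb P(S\text{ is not spread})\le\frac{CHn}{e^{b/2}-1}=o(1).$$

*Step 3: the second moment.* Let $\tilde\Xi$ be the part of $\Xi$ positioned in $O$ if $S$ is spread, and let it be empty otherwise. By Steps 1 and 2, $\mathbb P(\tilde\Xi\ne\Xi)=o(1)$.

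Condition on $\mathcal F$ and $\mathbf y$, and put $\tilde\nu_S=\nu_S\,\mathbb 1_O\,\mathbb 1\{S\text{ is spread}\}$. Given $S$, the likelihood ratio of $\Pi_0\cup\tilde\Xi$ with respect to $\Pi_0$ is
$$\mathsf L_S=e^{-\int\tilde\nu_S}\prod_{(x,\omega')\in\Pi_0}\Big(1+\frac{\tilde\nu_S(x)}{\Lambda_{0,0}(x)}\,\frac{dP_\sigma}{dP_0}(\omega')\Big).$$
Let $S'$ be a conditionally independent copy of $S$. By (5) and (9), the likelihood ratio $\mathsf L=\mathbb E_S\mathsf L_S$ of the mixture satisfies
$$\mathbb E\,\mathsf L^2\le\mathbb E_{S,S'}\exp\Big(\frac2{\ell_0}\int\tilde\nu_S\,\tilde\nu_{S'}\Big).$$

If $S'$ is not spread, the exponent is zero. Otherwise it is at most $\sum_{u\in S}V(u)$, where
$$V(x)=\frac{2b^2}{\ell_0}\sum_{u'\in S'}g_2(x-u').$$
Fix such an $S'$, and consider Lemma 7 with this $V$, $j=1$ and $I=H$. For $i\in[H]$,
$$\bar u_i(x)=\frac{2b^{i+1}}{\ell_0}\sum_{u'\in S'}g_{v_i}(x-u'),\qquad v_i=2+\sum_{k=1}^{i-1}\theta^{2k}\in\big[\theta^{2(i-1)},\,2\theta^{2(i-1)}\big].$$
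By (14) and (12),
$$\bar u_i\le\frac{2b^{2i+2}\,\theta^{-m(i-1)}}{\ell_0}=\frac{2b^{4+(2-q)(i-1)}}{\ell_0}\le\frac2{b^2}.$$
This is the step at which the sign of $2d-m$ matters.

Applying Lemma 7 to each of the $H$ trees yields $\mathbb E\,\mathsf L^2\le\exp(4H/b^2)$. The conditional total variation distance between $\Pi_0\cup\tilde\Xi$ and $\Pi_0$ is therefore at most $\frac12\sqrt{e^{4H/b^2}-1}=o(1)$. ∎

### B.5 Completing the proof

Since $\psi_1+\psi_{-1}=1$, we have
$$\int\psi_1\,dQ_{1,z}+\int\psi_{-1}\,dQ_{-1,z}\ge1-\sum_{\sigma=\pm1}\mathrm{TV}(Q_{\sigma,z},Q_{*,z}).$$
In (13), restrict the integral to those $|z|\le\theta^L$ at which both $\Lambda_{1,H}(z)$ and $\Lambda_{-1,H}(z)$ are at least $\ell_1$. Taking expectations and using Lemmas 8 and 9 and (12), we obtain
$$\mathbb E[\mathrm{Err}]\ge b^H\ell_1\int_{|z|\le\theta^L}(1-o(1))\,dz\ge cK_1b^L.$$
This bound is uniform in $t$, $\Phi$ and the policy.

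Now $\gamma wK_1b^L=c_1c_2\rho^{1+\alpha}$, and the two error terms in (10) are $o(\rho^{1+\alpha})$. Summing (10) over $t\le n$ and averaging over $\Phi$ gives
$$\mathbb E[\mathbb 1_{\mathcal V}R_n]\ge cn\rho^{1+\alpha}=cn\,\big(nb^{C_0+1}\big)^{-\frac{1+\alpha}{2+d_m}}.$$
Some forest in $\mathcal V$ therefore has expected regret at least this large. By Lemma 6, the corresponding distribution belongs to $\mathcal P_D$. Since $b=(\log n)^4$, the theorem follows. ∎
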